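# Square-Root Sampling for Metric Min-Sum $k$-Clustering and its Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *min-sum $k$-clustering* one splits an $n$-point metric space into $k$ clusters so that the sum of all distances inside the clusters is as small as possible. Czumaj and Sohler proved that this problem and its companion, *balanced $k$-median*, have small constant-factor *coresets* computable in time $\widetilde{\mathcal O}(nk)$, and constant-factor approximation algorithms that run in *sublinear time* for $k=o(\log n/\log\log n)$. We give a short, self-contained proof of both statements.

The proof rests on one sampling rule: repeatedly pick a point with probability proportional to the *square root* of its distance from the points already picked. After $\mathcal O(k\epsilon^{-3/2}\log(k/\delta))$ steps, the sample contains a good center for every cluster with probability at least $1-\delta$. The rule needs no guess of the optimal cost or of the cluster sizes, and its analysis uses only the inequalities of Markov and Cauchy–Schwarz. Square roots also reduce the analysis of the coreset to a single estimate.

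All bounds in the two statements are matched or improved. For min-sum $k$-clustering, the approximation ratio drops from $4+\epsilon$ to $2+\epsilon$, and the coreset factor from $12+\epsilon$ to $6+\epsilon$.

## 1 Introduction

The min-sum objective charges a cluster for every pair of its points. The balanced $k$-median objective, which agrees with it up to a factor of two, charges every point its distance to the center of its cluster, multiplied by the size of that cluster. This multiplier makes both problems hard to sample from. A large, tight cluster can carry most of the cost and still contribute almost nothing to the sum of distances.

Czumaj and Sohler [8] overcame this difficulty. Their main result has two parts.

**(A) Coresets** [8, Theorem 21]. In time $\widetilde{\mathcal O}(nk\ln(1/\delta)/\epsilon^3)$ one can compute, with probability $1-\delta$, a $(6+\epsilon)$-coreset for balanced $k$-median that is also a $(12+\epsilon)$-coreset for min-sum $k$-clustering. For $\delta=1/\mathrm{poly}(n)$ it has $\mathcal O(k^{2.5}\log n\log^2(n/\epsilon)/\epsilon^{5.5})$ points.

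**(B) Sublinear-time approximation** [8, Theorems 12 and 13]. With probability $1-1/\mathrm{poly}(n)$, one can approximate balanced $k$-median within $2+\epsilon$ and min-sum $k$-clustering within $4+\epsilon$ in time
$$\big(\mathcal O(nk)+\widetilde{\mathcal O}(\sqrt n\,k^{2.5})\big)\cdot\big(\mathcal O(k\log^2 n\log(n/\epsilon)/\epsilon^4)\big)^k .$$

The purpose of this paper is to prove (A) and (B) more simply.

### 1.1 Related work

Guttmann-Beck and Hassin [12] connected the two objectives. They obtained a 2-approximation for min-sum $k$-clustering in time $n^{\mathcal O(k)}$ by guessing centers and cluster sizes and solving a transportation problem. Fernandez de la Vega et al. [10] gave an approximation scheme for fixed $k$. For general $k$, the polylogarithmic ratio of Bartal et al. [6] was improved to $\mathcal O(\log n)$ by Behsaz et al. [7].

**Recent algorithms and coresets for min-sum clustering.** Karthik et al. [14] achieve ratio $1+\epsilon$ in time $n^{1+o(1)}2^{2^{\mathcal O(k\log(k/\epsilon))}}$. Dallal and Krauthgamer [9] construct $(1+\epsilon)$-coresets whose size is exponential in the doubling dimension. These results are more accurate than (A) and (B). They do not imply them, because of their dependence on $k$ and on the dimension.

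**Adaptive sampling for other clustering problems.** Sampling in proportion to a power of the distance is the seeding method of Arthur and Vassilvitskii [3]. Aggarwal et al. [1] analyzed it by showing that each step is likely to hit the core of a badly served cluster, and we follow that pattern. Goyal et al. [11] used the method to list candidate centers for constrained $k$-median. Exponents that differ from the exponent of the objective were studied for $k$-means in [4, 5].

### 1.2 New contributions

We prove (B) as Theorem 5, with ratio $2+\epsilon$ for both problems and running time $n\log n\cdot(\mathcal O(\log^2 n/\epsilon^{2.5}))^k$.

We prove (A) as Theorem 10, with factor $6+\epsilon$ for both problems. The coreset has $\mathcal O(k^2\log(k/\delta)\log(n/\epsilon)/\epsilon^{3.5})$ points and is built in time $\mathcal O(nk\log(k/\delta)/\epsilon^{1.5}+n\log n)$.

The only outside tool is the textbook shortest-path algorithm for minimum-cost flow, which is used for (B).

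We do not revisit the further applications in Sections 6–8 of [8]. Those in Sections 6 and 8 take a coreset as their input and can be given ours. The two-pass streaming algorithm in Section 7 still needs the sampler of [8], since ours makes one pass per sampled point.

**The new technique.** Suppose that a tight cluster of $N$ points lies at distance $\Delta$ from the current sample. Serving it from the sample costs about $N^2\Delta$. Sampling by distance gives the cluster total weight $N\Delta$, which does not determine this cost. Sampling by the square root of the distance gives it weight
$$N\sqrt\Delta=\sqrt{N^2\Delta},$$
which depends on the cost alone. One distribution therefore handles clusters of all sizes at once. We are not aware of an earlier use of this observation for these problems.

### 1.3 Comparison with earlier techniques

**Finding centers.** The sampler of [8] is tuned to a guessed optimum and a guessed cluster size. It is run for $\mathcal O(\log^2 n/\epsilon)$ pairs of guesses, whose range comes from a separate $k$-median approximation algorithm. Its analysis counts outliers, bounds the sample size by a Chernoff bound, and derives from that bound a stopping rule for the guesses.

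For squared Euclidean distances, [13] supplements $D^2$-sampling with pruning. For metrics, [14, Theorem 5] produces a collection of up to $(n/\epsilon)^{o(1)}+2^{\mathcal O(k\log k)}$ candidate sets, one of which contains constant-factor centers. Here a single loop produces a single set, whose size is fixed in advance and does not depend on $n$.

**Building the coreset.** We keep the construction of [8]: attach every point to its nearest sample point, round the lengths, and contract groups of equivalent points. The proof in [8] that contraction does little harm takes four claims and treats small and large clusters separately. Lemma 9 replaces it by one estimate. The rounding no longer needs a $k$-median solution either.

**Assigning the points.** Section 4 follows [12] and [8], and we claim no new idea there.

## 2 Preliminaries

Throughout, $(P,d)$ is a metric space with $n\ge k$ points, $0<\epsilon,\eta\le1$, and $0<\delta\le1/2$. The distance between two sets is the least distance between their points. Distance queries and arithmetic operations, including square roots, take unit time.

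A *clustering* $\mathcal C=(C_1,\dots,C_k)$ is a partition of $P$ into $k$ possibly empty sets. For $C\subseteq P$ and $x\in P$, let $\mathrm{cost}(C,x)=|C|\sum_{p\in C}d(p,x)$. For centers $c=(c_1,\dots,c_k)\in P^k$, the balanced $k$-median and min-sum costs are
$$B(\mathcal C,c)=\sum_{i=1}^k\mathrm{cost}(C_i,c_i),\qquad M(\mathcal C)=\sum_{i=1}^k\sum_{p,q\in C_i}d(p,q),$$
where the last sum is over ordered pairs. Their minima are $\mathrm{Opt}_B$ and $\mathrm{Opt}_M$. Two clusters may have the same center; Remark 6 covers the case where this is forbidden.

The objectives are related by two standard facts (cf. [12]):
$$M(\mathcal C)=\mathbf E\,[B(\mathcal C,c)]\quad\text{if $c_i$ is uniform in $C_i$ for each nonempty $C_i$,}\tag{1}$$
$$M(\mathcal C)\le 2B(\mathcal C,c)\quad\text{for every }c\in P^k.\tag{2}$$
The first is immediate from the definitions. The second follows by summing $d(p,q)\le d(p,c_i)+d(q,c_i)$. Both remain true if distinct points may have distance zero.

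Square roots enter through the Cauchy–Schwarz inequality. Applied first within a cluster and then across the clusters, it gives
$$\sum_{p\in C}\sqrt{d(p,x)}\le\sqrt{\mathrm{cost}(C,x)}\qquad\text{and}\qquad\sum_{i=1}^k\sum_{p\in C_i}\sqrt{d(p,c_i)}\le\sqrt{k\,B(\mathcal C,c)}.\tag{3}$$

For the analysis we fix an arbitrary *reference clustering* $\mathcal C^*$, which the algorithms do not know. We write
$$n_i=|C_i^*|,\qquad M_i=\sum_{p,q\in C_i^*}d(p,q),\qquad M^*=\sum_i M_i=M(\mathcal C^*).$$
The next definition adapts the kernels of [8]. We use the center-free form, which is called a core in [14].

**Definition 1 (Kernels and gaps)** *The* kernel *of $C_i^*$ is*
$$K_i=\{x\in C_i^*:\ \mathrm{cost}(C_i^*,x)\le(1+\eta)M_i\}.$$
*Given a nonempty set $S\subseteq P$, the* gap *of $C_i^*$ is $g_i=n_i\sqrt{d(K_i,S)}$, with $g_i=0$ if the cluster is empty. The cluster is* covered *if $g_i\le\theta$, where $\theta=\sqrt{\eta M^*/k}$.*

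**Lemma 2** *For every $i$ we have $|K_i|\ge\eta n_i/2$, and some $s_i\in S$ satisfies $\mathrm{cost}(C_i^*,s_i)\le(1+\eta)M_i+g_i^2$.*

**Proof:** We may assume that $n_i>0$. The average of $\mathrm{cost}(C_i^*,x)$ over $x\in C_i^*$ is $M_i$. Markov's inequality gives $|K_i|\ge\frac{\eta}{1+\eta}n_i\ge\eta n_i/2$; if $M_i=0$, then $K_i=C_i^*$.

Let $x_i\in K_i$ and $s_i\in S$ be a closest pair. By the triangle inequality,
$$\mathrm{cost}(C_i^*,s_i)\le\mathrm{cost}(C_i^*,x_i)+n_i^2\,d(x_i,s_i)\le(1+\eta)M_i+g_i^2.\qquad\square$$

## 3 Square-root sampling scheme

In this section we compute a small set that covers all clusters.

> **RootSample**$(P,k,\eta,\delta)$
>
> 1. Let $S$ consist of one arbitrary point of $P$.
> 2. Repeat $m=\lceil 8k\,\eta^{-3/2}\ln(k/\delta)\rceil$ times: if $S\ne P$, draw $p\in P$ with probability proportional to $\sqrt{d(p,S)}$ and add it to $S$.
> 3. Return $S$.

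We store with each point its nearest neighbor in $S$, so one step takes time $\mathcal O(n)$. The following lemma shows that each step makes progress.

**Lemma 3** *If the current set $S$ leaves $u\ge1$ clusters uncovered, then the next point is drawn from the kernel of one of them with probability at least $\eta^{3/2}u/(8k)$.*

**Proof:** Call $\sqrt{d(p,S)}$ the weight of $p$. Let $G$ be the sum of the gaps of the uncovered clusters, so that $G>u\theta$.

By Lemma 2, a kernel $K_i$ has weight at least $|K_i|\sqrt{d(K_i,S)}\ge\eta g_i/2$. Kernels are disjoint, so those of the uncovered clusters have total weight at least $\eta G/2$.

By (3) and Lemma 2, a cluster $C_i^*$ has weight at most $\sqrt{\mathrm{cost}(C_i^*,s_i)}\le\sqrt{2M_i}+g_i$. Moreover, $\sum_i\sqrt{M_i}\le\sqrt{kM^*}=k\theta/\sqrt\eta$ and $\sum_i g_i\le k\theta+G$. Hence the weight of $P$ is at most
$$\frac{\sqrt2\,k\theta}{\sqrt\eta}+k\theta+G\ \le\ \frac{4kG}{u\sqrt\eta},$$
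where we used $\theta<G/u$, $u\le k$ and $\eta\le 1$. Dividing the two bounds proves the lemma. $\square$

**Theorem 4** *RootSample runs in time $\mathcal O(nm)$ and returns at most $m+1$ points. For every fixed clustering $\mathcal C^*$, with probability at least $1-\delta$ all its clusters are covered, and then there are centers $s\in S^k$ with*
$$B(\mathcal C^*,s)\le(1+2\eta)\,M(\mathcal C^*).$$

**Proof:** Let $u_j$ be the number of uncovered clusters after $j$ steps. Gaps never increase, and drawing a point of $K_i$ makes $g_i$ zero. Lemma 3 therefore gives $\mathbf E[u_{j+1}]\le(1-\eta^{3/2}/(8k))\,\mathbf E[u_j]$, and so
$$\mathbf{Pr}[u_m\ge1]\le\mathbf E[u_m]\le k\,e^{-m\eta^{3/2}/(8k)}\le\delta .$$
If $u_m=0$, the centers from Lemma 2 cost at most $(1+\eta)M^*+k\theta^2=(1+2\eta)M^*$. $\square$

## 4 Sublinear-time approximation for small $k$

We now search through the centers in $S$ and through approximate cluster sizes.

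### 4.1 Assigning points to given centers

Given centers $c\in P^k$ and positive integers $\lambda_1,\dots,\lambda_k$ with sum at least $n$, consider the problem
$$\text{minimize }\ \sum_{i=1}^k\lambda_i\sum_{p\in C_i}d(p,c_i)\quad\text{over all clusterings with }|C_i|\le\lambda_i\text{ for every }i.\tag{4}$$
For every feasible $\mathcal C$, the objective in (4) is an upper bound on $B(\mathcal C,c)$.

Problem (4) is a transportation problem. The successive shortest path algorithm [2, Chapter 9] solves it exactly by inserting the points one at a time, each along a shortest augmenting path.

This takes time $\mathcal O(nk^3\log n)$. Indeed, the path can be computed on the $k$ clusters, where the arc from $i$ to $j$ has length $\min_{p\in C_i}(\lambda_jd(p,c_j)-\lambda_id(p,c_i))$. If each of these minima is kept in a heap, an insertion costs one $\mathcal O(k^3)$-time Bellman–Ford computation and $\mathcal O(k^2)$ heap updates.

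### 4.2 A $(2+\epsilon)$-approximation for both problems

**Theorem 5** *Balanced $k$-median and min-sum $k$-clustering can both be approximated within $2+\epsilon$, with probability $1-1/\mathrm{poly}(n)$, in time*
$$n\log n\cdot\big(\mathcal O(\log^2 n/\epsilon^{2.5})\big)^k .$$

**Proof:** Run RootSample with $\eta=\epsilon/10$ and $\delta=1/\mathrm{poly}(n)$. Let $\Lambda=\{\lfloor(1+\eta)^j\rfloor:0\le j\le\lceil\log_{1+\eta}n\rceil\}$. Solve (4) for every multiset of $k$ centers from $S$, listed in some fixed order, and every $\lambda\in\Lambda^k$ with sum at least $n$. Among the solutions found, return the pair $(\mathcal C,c)$ with the least value of $B$.

Suppose that the event of Theorem 4 occurs. After renumbering the clusters, one of the trials uses the centers $s$ and has $n_i\le\lambda_i\le(1+\eta)n_i$ for every nonempty $C_i^*$. The clustering $\mathcal C^*$ is feasible in this trial, so
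$$B(\mathcal C,c)\le(1+\eta)B(\mathcal C^*,s)\le(1+\eta)(1+2\eta)M^*\le(1+\epsilon/2)M^* .$$

For balanced $k$-median, let $\mathcal C^*$ be the clustering of an optimal solution. Then $M^*\le2\,\mathrm{Opt}_B$ by (2), so $B(\mathcal C,c)\le(2+\epsilon)\mathrm{Opt}_B$. For min-sum $k$-clustering, let $\mathcal C^*$ minimize $M$. Then (2) gives $M(\mathcal C)\le2B(\mathcal C,c)\le(2+\epsilon)\mathrm{Opt}_M$.

There are at most $\binom{m+k}{k}\le(e(m+k)/k)^k=(\mathcal O(\log n/\epsilon^{1.5}))^k$ multisets and $(\mathcal O(\log n/\epsilon))^k$ vectors $\lambda$. Each trial takes time $\mathcal O(nk^3\log n)$, and $k^3=2^{\mathcal O(k)}$. $\square$

For constant $\epsilon$, this time is $\widetilde{\mathcal O}(n)$ when $k$ is constant and polynomial when $k=\mathcal O(\log n/\log\log n)$. It is $o(n^2)$ when $k\le\gamma\log n/\log\log n$ for a constant $\gamma<1/2$.

**Remark 6 (Distinct centers)** If the centers must be distinct, we use a device of [11]. Let $S^+$ contain, for each point of $S$, the $k$ points of $P$ nearest to it. Try all $k$-subsets of $S^+$ as centers.

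To see that one of them is good, take $x_i$ and $s_i$ from the proof of Lemma 2. Whenever $x_i\in S^+$, give $C_i^*$ the center $x_i$; these points are distinct. For any other nonempty cluster, the $k$ points chosen for $s_i$ all lie within $2d(x_i,s_i)$ of $x_i$, and we take one that is still unused. Empty clusters take any unused points of $S^+$.

The total cost is at most $(1+\eta)M^*+2k\theta^2=(1+3\eta)M^*$, and $(1+\eta)(1+3\eta)\le1+\epsilon/2$ still holds. There are at most $(e|S|)^k$ subsets, so the running time becomes $n\log n\cdot(\mathcal O(k\log^2n/\epsilon^{2.5}))^k$. This is still within the bound in (B).

## 5 Coresets for balanced $k$-median and min-sum $k$-clustering

We use the notion of coreset from [8, Definition 16].

**Definition 7 ($\alpha$-coresets)** *Let $d'$ be a metric on a set $Q\subseteq P$, let $\tau:P\to Q$, and give each $q\in Q$ the weight $|\tau^{-1}(q)|$. Let $B'$ and $M'$ be the costs $B$ and $M$ computed with the distances $d'(\tau(p),\tau(q))$. The weighted space $(Q,d')$ is an* $\alpha$-coreset *for balanced $k$-median if there are $\alpha_1,\alpha_2>0$ with $\alpha_1\alpha_2\le\alpha$ such that*

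*(i) $B(\mathcal C,c)\le\alpha_1B'(\mathcal C,c)$ for every clustering $\mathcal C$ and all centers $c$, and*

*(ii) $B'(\mathcal C,c)\le\alpha_2\,\mathrm{Opt}_B$ for some $\mathcal C$ and $c$.*

*For min-sum $k$-clustering, replace $B$, $B'$, $\mathrm{Opt}_B$ by $M$, $M'$, $\mathrm{Opt}_M$.*

In [8], condition (i) is required only for centers in $Q$. We prove it for all centers in $P$.

**The construction.** Let $S$ be the output of RootSample, let $\sigma(p)$ be a point of $S$ nearest to $p$, and let $D=\max_{p}d(p,S)$. Points of $S$ have *height* $h(p)=0$. For $p\notin S$, the height $h(p)$ is the least number of the form $(1+\eta)^j\eta D/n^2$, $j=0,1,\dots$, that is at least $d(p,S)$. There are $\mathcal O(\log(n/\eta)/\eta)$ different heights, and
$$d(p,S)\le h(p)\le(1+\eta)\,d(p,S)+\eta D/n^2 .\tag{5}$$

Attach each $p\notin S$ to the point $\sigma(p)$ of the space $(S,d)$ by an edge of length $h(p)$. The resulting metric on $P$ is
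$$\hat d(p,q)=h(p)+d(\sigma(p),\sigma(q))+h(q)\qquad(p\ne q).$$
By (5) and the triangle inequality, $\hat d\ge d$.

Points with the same $\sigma$ and the same $h$ form a *class*. Let $t=\lceil8k/\eta\rceil$, and cut each class $V$ into at most $t$ *groups* of at most $\lceil|V|/t\rceil$ points. Let $Q$ contain one point of each group, let $\tau$ map each group to its point in $Q$, and let $d'$ be the restriction of $\hat d$ to $Q$. Since $\tau$ preserves $\sigma$ and $h$,
$$d'(\tau(p),\tau(q))=\begin{cases}0&\text{if $p$ and $q$ lie in the same group,}\\ \hat d(p,q)&\text{otherwise.}\end{cases}\tag{6}$$

**The construction yields a coreset.** We first show that solutions with centers in $S$ remain cheap. The factor 3 arises as in [8].

**Lemma 8** *For every clustering $\mathcal C$ and all $s\in S^k$, we have $B'(\mathcal C,s)\le(3+2\eta)B(\mathcal C,s)$.*

**Proof:** Let $p\in C_i$. Since $d(p,S)\le d(p,s_i)$, the triangle inequality gives $d(\sigma(p),s_i)\le2d(p,s_i)$. By (5) and (6),
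$$d'(\tau(p),\tau(s_i))\le h(p)+d(\sigma(p),s_i)\le(3+\eta)\,d(p,s_i)+\eta D/n^2 .\tag{7}$$
Multiplying by $|C_i|\le n$ and summing over all $n$ points gives $B'(\mathcal C,s)\le(3+\eta)B(\mathcal C,s)+\eta D$. Finally, $D\le B(\mathcal C,s)$, because the point farthest from $S$ alone pays at least $D$. $\square$

Next we show that no solution becomes much cheaper.

**Lemma 9** *For every clustering $\mathcal C$ and all $c\in P^k$, we have $B'(\mathcal C,c)\ge(1-\eta)B(\mathcal C,c)$.*

**Proof:** Let $\hat B\ge B(\mathcal C,c)$ be the cost of $(\mathcal C,c)$ under $\hat d$. Put $R_i=\sum_{p\in C_i}\sqrt{\hat d(p,c_i)}$ and $R=\sum_iR_i$. By (3), applied to $\hat d$, we have $R^2\le k\hat B$.

Consider a cluster $C_i$ whose cost drops when we pass from $\hat B$ to $B'$. Let $V$ be the class of $c_i$ and let $h=h(c_i)$. By (6), $C_i$ contains a point other than $c_i$ from the group of $c_i$. That group has at least two points, so $|V|>t\ge2k$.

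It follows that at least half of the points of $C_i$ differ from $c_i$, and at least half of the points of $V$ differ from all $k$ centers. Each of these points has $\hat d$-distance at least $h$ from the center of its own cluster. Hence
$$|C_i|\sqrt h\le2R_i\qquad\text{and}\qquad|V|\sqrt h\le2R .$$

The group of $c_i$ has at most $|V|/t$ other points, and their distance to $c_i$ drops from $2h$ to $0$. The cost of $C_i$ therefore drops by at most
$$|C_i|\cdot2h\cdot|V|/t\ \le\ 8R_iR/t .$$
Summing over these clusters gives $\hat B-B'(\mathcal C,c)\le8R^2/t\le8k\hat B/t\le\eta\hat B$. $\square$

Together with Theorem 4, the two lemmas give the coreset theorem.

**Theorem 10** *In time $\mathcal O(nk\log(k/\delta)/\epsilon^{1.5}+n\log n)$ one can compute a weighted metric space with $\mathcal O(k^2\log(k/\delta)\log(n/\epsilon)/\epsilon^{3.5})$ points that, with probability at least $1-\delta$, is a $(6+\epsilon)$-coreset both for balanced $k$-median and for min-sum $k$-clustering.*

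**Proof:** Use the construction with $\eta=\epsilon/24$, and run RootSample with failure probability $\delta/2$. Set
$$\alpha_1=\frac1{1-\eta},\qquad\alpha_2=2(3+2\eta)(1+2\eta).$$
Since $\eta\le1/24$, we have $\alpha_1\alpha_2\le(6+17\eta)/(1-\eta)\le6+24\eta=6+\epsilon$.

For balanced $k$-median, condition (i) is Lemma 9. Averaging Lemma 9 over the centers as in (1) gives $M'(\mathcal C)\ge(1-\eta)M(\mathcal C)$, which is condition (i) for min-sum $k$-clustering.

For condition (ii), apply Theorem 4 to an optimal clustering $\mathcal C^*$ of each of the two problems. Both applications succeed with probability at least $1-\delta$. In each case Lemma 8 then gives
$$B'(\mathcal C^*,s)\le(3+2\eta)(1+2\eta)M^*=\tfrac12\alpha_2M^* .$$
For balanced $k$-median, the right side is at most $\alpha_2\,\mathrm{Opt}_B$ by (2). For min-sum $k$-clustering, (2) gives $M'(\mathcal C^*)\le2B'(\mathcal C^*,s)\le\alpha_2\,\mathrm{Opt}_M$.

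The number of groups is $\mathcal O(|S|\cdot t\cdot\log(n/\eta)/\eta)$, which is the stated size. RootSample provides $\sigma(p)$ and $d(p,S)$ for all $p$ in time $\mathcal O(nm)$, and the heights and groups are then found by sorting. The metric $d'$ is represented by storing $\sigma(q)$ and $h(q)$ with each $q\in Q$. $\square$

Condition (ii) can also be met with distinct centers. Replace each $s_i$ by the kernel point $x_i$ from Lemma 2, and give empty clusters unused points. By (7), this adds at most $(3+\eta)k\theta^2+\eta D=\mathcal O(\eta)M^*$ to $B'$, which is absorbed by decreasing $\eta$ by a constant factor.
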